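# Repair Without Recovery: Exact Minimax Limits for Erasing a Shift from a Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear eraser fitted on finite calibration data always leaves part of a mean shift, because it cannot learn the direction exactly. We show that this obstacle disappears, at a sharp threshold, when a batch of records is edited jointly. Take $n\approx\alpha d$ unlabeled Gaussian records in $\mathbb R^d$, a shift of size $\theta$, and calibration signal-to-noise ratio $\kappa=cd$. Over all editors with distortion $o(d)$ per record, we determine the limiting minimax information about the sources that remains available to an evaluator who knows the true direction. Two Householder reflections attain it at constant distortion. Without calibration, the limit is zero exactly when $\theta^2/4\ge1+2/\sqrt\alpha$, whereas the shift becomes detectable at $\theta^2/4=1/\sqrt\alpha$. The spiked model therefore has a second phase transition. At $n=d$, erasure becomes complete while a third of the direction is still unknown. With calibration we also give the threshold in closed form, and strictly above it the entire batch leaks only $O(1)$ nats. The minimax statements allow real-valued source scores. For two sources the same editor works, the threshold is sharp among rotation-equivariant editors, and a gap above detection persists for all editors.

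## 1 Introduction

An editor that deletes an estimated direction can be no better than its estimate. Aimoldin et al. (2026) made this exact. With calibration signal-to-noise ratio $\kappa=cd$, the best shared linear editor of distortion $o(d)$ leaves asymptotically the share $1/(1+c)$ of the squared shift on fresh data. No finite $c$ gives complete repair.

Their editor is fixed before the data arrive. A custodian who releases a dataset has more freedom: it can inspect all the records and change them together, even if it does not know which source produced which record. *We ask how much such an editor can remove, whether it must learn the direction, and whether detecting the shift is then enough.*

**What any editor can remove.** Theorem 2 gives the exact limiting leakage as the value of a convex program over $2\times2$ matrices. The lower bound covers nonlinear, randomized and computationally unbounded editors with any budget $o(d)$. A rank-two edit of constant cost per record attains it.

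**Erasure has its own threshold.** Theorem 3 determines when this value is zero. At $n=d$ without calibration, the top singular value reveals the shift once $\theta^2>4$. Complete erasure is possible exactly when $\theta^2\ge12$. At $\theta^2=12$, deleting the top principal component still leaves one third of the squared shift.

**Why recovery is unnecessary.** Suppose the editor knows a vector at $45^\circ$ from the vector $S$ of source labels, with an error in a uniformly random direction. Projecting it out leaves a vector that is still at $45^\circ$ from $S$. Reflecting along it sends $S$ to a uniformly random vector orthogonal to $S$. The estimation error thus supplies the randomness that hides the labels. The optimal editor applies a version of this idea to records and features at once.

## 2 Related work

**Erasure from finite samples.** The closest work is Aimoldin et al. (2026), from which we take the calibration experiment and the comparison between detection and repair. Their frontier describes standard erasers such as LEACE (Belrose et al., 2023). Kaleem (2026) obtains the corresponding limit for linear erasers fitted on labeled samples, and observes in simulation that unlabeled data can improve on it. We determine the best possible improvement for a batch.

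**Perfect erasure and latent factors.** Calmon et al. (2015) and Chowdhury et al. (2025) study perfect privacy and perfect erasure when the joint distribution is known. Simai et al. (2026) give population-level guarantees for a nonlinear eraser. Here the evaluator knows the direction, and the editor cannot estimate it consistently. Removing estimated factors is common in genomics (Price et al., 2006; Leek and Storey, 2007). Masking data by random orthogonal matrices appears in Ting et al. (2008).

**Spiked models.** Detection and estimation of a spike are well understood (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012; Miolane, 2017; Perry et al., 2018). Describing a spherical model by a Gaussian with resolvent covariance is an old idea (Kosterlitz et al., 1976), and Lemma 1 is the quantitative form needed here. To our knowledge, the erasure threshold, the frontier and the attaining editor are new.

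## 3 Batch experiment and loss

Fix $a=\theta/2>0$, $\alpha>0$ and $c\ge0$. Let $n=\lfloor\alpha d\rfloor$, $\kappa=cd$ and $d\to\infty$. The editor observes

$$H=V+aSu^\top\in\mathbb R^{n\times d},\qquad X=\sqrt\kappa\,u+Z\in\mathbb R^d.\tag{1}$$

Here $V$ and $Z$ have independent standard normal entries, $\|u\|=1$ and $\|S\|^2=n$. Both $u$ and $S$ are unknown, and $X$ is the normalized mean calibration difference. Two sources correspond to $S\in\{\pm1\}^n$. Real scores also cover several sources along one direction, or a continuous attribute.

We assume that the shift is detectable:

$$c>0\quad\text{or}\quad\alpha a^4>1.\tag{2}$$

**What an editor may do.** An editor is any measurable map from $(H,X)$ and an independent seed to $Y\in\mathbb R^{n\times d}$. It may know $a,\alpha,c$. It has budget $b$ if $\mathbb E\|Y-H\|_F^2\le bn$ for every $(S,u)$. Deleting everything costs about $d$.

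**What the evaluator sees.** The evaluator knows $u$ and the editing rule, but neither $H$ nor the seed. Its observation $\mathcal Y$ depends on whether the calibration is released. The table also defines two constants used below.

| Calibration | $\mathcal Y$ | $\tau$ | $\lambda$ |
|---|---|---|---|
| disclosed, $c>0$ | $(Y,X)$ | $\sqrt c/(1+c)$ | $1/(1+c)$ |
| withheld, or $c=0$ | $Y$ | $0$ | $1$ |

**Leakage against every probe.** The leakage of an editor and its minimax value are

$$\mathcal L=\sup_{\text{laws of }(S,u)}\frac1n I(S;\mathcal Y\mid u),\qquad \mathcal L_d^*(b)=\inf_{\text{editors of budget }b}\mathcal L.$$

We call erasure *complete* if $\mathcal L\to0$. For independent balanced binary labels, Pinsker's inequality bounds the expected fraction guessed correctly by $1/2+\sqrt{\mathcal L/2}$, for every probe.

Projecting out $X$ leaves a Gaussian channel with limiting signal-to-noise ratio $a^2/(1+c)$. Its leakage tends to $\frac12\log(1+a^2/(1+c))>0$.

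## 4 The exact leakage of a batch

Set $A=H/\sqrt d$ and

$$p=1+a^2,\qquad q=1+c+\alpha a^2,\qquad t_+=1+\sqrt\alpha.$$

Let $\mu_1$ and $\mu_2$ be the Marchenko–Pastur limits of the spectra of $(AA^\top)^{1/2}$ and $(A^\top A)^{1/2}$. They are supported in $[0,t_+]$, and $\mu_2=\alpha\mu_1$ away from zero. Define

$$C(t)=\begin{pmatrix}p&-at\\-at&q\end{pmatrix}^{-1},\qquad P(B)=\begin{pmatrix}pI_n&-aB\\-aB^\top&qI_d\end{pmatrix}.$$

By (2), $pq-a^2t_+^2=pc+(1-a^2\sqrt\alpha)^2>0$. Hence $C(t)$ is positive definite on $[0,t_+]$.

**Functions of a matrix.** Let $B\in\mathbb R^{n\times d}$ have singular bases $(l_i)_{i\le n}$ and $(r_i)_{i\le d}$, and singular values $t_1\ge\dots\ge t_k$, where $k=\min(n,d)$. Let $U_i$ have the two columns $(l_i,0)$ and $(0,r_i)$.

For a symmetric $2\times2$ function $F$ on $[0,t_+]$, let $F[B]$ act as $F(t_i\wedge t_+)$ in the basis $U_i$. On the remaining left or right singular vectors it acts as $F_{11}(0)$ or $F_{22}(0)$, respectively. Thus $C[B]=P(\bar B)^{-1}$, where $\bar B$ is $B$ with singular values clipped at $t_+$.

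**What the editor knows.** Give $S$ and $u$ independent uniform priors. Attaching independent radii, write $S=\sqrt n\,\sigma/\|\sigma\|$ and $u=\xi/\|\xi\|$, where $\zeta=(\sigma,\xi)\sim N(0,I_{n+d})$. Put

$$\eta=\xi-\tau X,\qquad z=(\sigma,\eta).$$

The vector $\eta$ is the part of the direction that a disclosed calibration does not explain, and $\|\eta\|^2\approx\lambda d$.

The editor estimates $z$ by $m=(m_1,m_2)$. If $c>0$, fix $K_0$ with $p(q-c)<a^2K_0^2<pq$. Set

$$m=P(A)^{-1}(0,\sqrt cX)-(0,\tau X)$$

when $\|A\|\le K_0$, and $m=0$ otherwise. If $c=0$, use the top singular pair of $A$, with a random common sign:

$$m=(\sqrt{n\rho_1}\,l_1,\sqrt{d\rho_2}\,r_1),\qquad \rho_1=\frac{\alpha a^4-1}{\alpha a^2p},\quad \rho_2=\frac{\alpha a^4-1}{a^2q}.$$

**Lemma 1 (The posterior is nearly Gaussian).** *Let $\tilde z=z$ if $c>0$, and $\tilde z=\operatorname{sign}(m^\top z)z$ if $c=0$. Let $\pi$ be its density given $D=(H,X,m)$. Then*

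$$\mathbb E\big\|\nabla\log\pi(\tilde z)+C[A]^{-1}(\tilde z-m)\big\|^2=O(\omega),\tag{3}$$

*where $\omega=1$ if $c>0$, and $1\le\omega=o(n)$ if $c=0$. Given $D$, the vector $\tilde z$ can be coupled with $\hat z\sim N(m,C[A])$ so that $\mathbb E\|\tilde z-\hat z\|^2=O(\omega)$.*

A *profile* is a measurable symmetric $2\times2$ function $G$ on $[0,t_+]$ with $G(t)\succeq C(t)$. Write

$$v(G)=G_{11}-\frac{G_{12}^2}{G_{22}},\qquad J(G)=-\frac12\int\log v(G(t))\,d\mu_1(t).$$

**Theorem 2 (Exact frontier over all editors).** *Let $b_0=17(1+a+\alpha^{-1/2})^2$. For all budgets with $b_0\le b=o(d)$,*

$$\lim_{d\to\infty}\mathcal L_d^*(b)=\Lambda:=\inf\Big\{J(G):\ G\succeq C,\ \int G_{11}\,d\mu_1\le1,\ \int G_{22}\,d\mu_2\le\lambda\Big\}.\tag{4}$$

*The limit is unchanged if editors must have the form $Y=R_1HR_2$, with each $R_j$ a Householder reflection or the identity, and must satisfy $\|Y-H\|_F^2\le b_0n$ on every fit.*

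**The attaining editor.** Choose a nearly optimal profile $G$.

1. Form $\Gamma=G[A]+\operatorname{diag}(e_1I_n,e_2I_d)$, with $e_1,e_2$ chosen so that $\operatorname{tr}\Gamma_{11}=n$ and $\operatorname{tr}\Gamma_{22}=\lambda d$.
2. Draw a decoy $g=(g_1,g_2)\sim N(0,\Gamma-C[A])$.
3. Let $R_j$ be the reflection that exchanges the directions of $m_j$ and $g_j$. If the calibration is disclosed, first project $m_2$ and $g_2$ onto $X^\perp$, so that $R_2X=X$. Use the identity if a vector vanishes or the directions agree.
4. Release $Y=R_1HR_2$.

On an exponentially rare event, specified in Appendix C, the editor returns $H$. The computation needs one singular value decomposition.

**Why this is optimal.** The truth is the estimate $m$ plus an error with covariance $C[A]$. A cheap edit can place $m$ anywhere relative to the singular vectors of the data. It cannot move the error, which is spread over order $d$ unknown directions. The second moment of the truth in the singular basis of $Y$ therefore dominates $C$, and its two traces are fixed. Gaussians maximize conditional entropy, which gives the lower bound (4). Replacing $m$ by a Gaussian decoy realizes every such second moment with a nearly Gaussian law. Appendix C contains the proof.

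## 5 When erasure is complete

**Theorem 3 (The erasure threshold).** *Define*

$$T=\begin{cases}1+1/c,&\text{if the calibration is disclosed and }c\ge\sqrt\alpha,\\[2pt] 1+(2\sqrt\alpha-c)/\alpha,&\text{otherwise.}\end{cases}$$

*Then $\Lambda=0$ if and only if $\theta^2/4\ge T$. If $c>0$ and $\theta^2/4>T$, the editor with profile*

$$G(t)=\operatorname{diag}\big(1,\,(q-t^2)^{-1}\big)\tag{5}$$

*satisfies $I(S;\mathcal Y\mid u)=O(1)$ for the whole batch, uniformly over the law of $(S,u)$.*

**Without calibration.** Detection starts at $a^2=1/\sqrt\alpha$ and erasure at $a^2=1+2/\sqrt\alpha$. Between these values the spike is visible and partly recoverable, yet every editor leaks order $n$ nats. The same lower bound on the order holds when (2) fails. To see this, grant the editor a small withheld calibration and apply Theorems 2 and 3.

**With disclosed calibration.** A shift with $\theta^2/4\ge1+1/c$ can be erased at every fixed ratio $n/d$, however small. A shift with $\theta\le2$ cannot be erased completely at any finite $\alpha$ and $c$.

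**With withheld calibration.** The condition reads, asymptotically,

$$\kappa+n\theta^2/4\ \ge\ n+2\sqrt{nd}.$$

At $n=d/100$ and $\kappa=0.21d$, a shift of any fixed size is erased up to $O(1)$ nats in total. The best linear editor fitted on the same calibration leaves $83\%$ of the squared shift.

### 5.1 A consequence for two sources

The upper bounds hold for every law of $S$, so they apply to binary labels unchanged. The lower bound in Theorem 2 uses spherical scores. The next result gives lower bounds for binary labels.

Call an editor *equivariant* if replacing $H$ by $OH$ replaces $Y$ by $OY$ in law, for every orthogonal $O$. This class contains the attaining editor. It also contains every shared linear map fitted from $H^\top H$ and $X$.

**Proposition 4 (Binary labels).** *Let $S$ be uniform on $\{\pm1\}^n$, let $u$ be independent and uniform, and let $b=o(d)$. Then $\liminf n^{-1}I(S;\mathcal Y\mid u)>0$ in each of the following cases.*

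*(i) The editor is equivariant and $\theta^2/4<T$.*

*(ii) The editor is arbitrary, $c=0$ and $1<\alpha a^4\le1+\beta$, where $\beta>0$ depends only on $\alpha$.*

## 6 Discussion

For a batch, complete erasure needs more signal than detection and less than consistent estimation. The optimal edit preserves all singular values, so the released data still show a spike. Above the threshold, the scores of that spike are asymptotically unrelated to the true sources.

**Limitations.** The results are asymptotic. They assume isotropic Gaussian noise, one shift direction and known signal strengths. The realized reflections must stay private, since they can be inverted. The guarantee covers one release of the batch on which the editor was fitted. A linear map reused on fresh records still leaves the part of the direction outside its kernel.

**What remains open.** We have not determined the exact threshold for binary labels and unrestricted editors. Without calibration it lies strictly above detection and at or below $T$. Other open questions are the smallest budget that attains $\Lambda$, and when the total leakage can tend to zero.

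# Supplementary Materials

**Roadmap.** Appendix A collects standard facts. Appendices B to E prove Lemma 1, Theorem 2, Theorem 3 and Proposition 4, in that order.

The letter $K$ denotes constants independent of $d$. An event is *rare* if its probability is $O(e^{-n/K})$. A random quantity is $O_*(y)$ if its norm divided by $y$ has bounded moments of each fixed order for large $d$.

## A Standard facts and feasibility

**(F1) Logarithmic Sobolev and transport inequalities** (Bakry et al., 2014). If $\nu=N(m,\Sigma)$ with $\Sigma\preceq KI$, then

$$\mathrm{KL}(\pi\|\nu)\le\tfrac K2\,\mathbb E_\pi\|\nabla\log(\pi/\nu)\|^2,\qquad W_2^2(\pi,\nu)\le2K\,\mathrm{KL}(\pi\|\nu).$$

The first inequality also holds for $\nu$ conditioned on a half-space. So if $\pi$ lives on a half-space containing $m$, it holds for $\nu$ after adding $\log2$, with the gradient taken inside the half-space. Our densities are Gaussian densities times bounded positive functions that are smooth off two subspaces of large codimension. They therefore have the required Sobolev regularity.

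**(F2) Gaussian norms.** If $N\sim N(m,\Sigma)$, the Poincaré inequality gives

$$\mathbb E\Big(\|N\|-\sqrt{\|m\|^2+\operatorname{tr}\Sigma}\Big)^2\le2\|\Sigma\|.$$

**(F3) The bulk.** We have $\mathbb P(\|V\|>\sqrt n+\sqrt d+y)\le e^{-y^2/2}$ (Davidson and Szarek, 2001). Interlacing then gives

$$\|A-\bar A\|_F^2\le\|A\|^2+n\big(\|V\|/\sqrt d-t_+\big)_+^2=O_*(1).$$

Mirsky's inequality states that $\sum_i(t_i(A)-t_i(B))^2\le\|A-B\|_F^2$. With Gaussian concentration, it shows that a fixed deviation of a Lipschitz spectral average of $A$ from its Marchenko–Pastur limit is rare.

**(F4) The outlier** (Benaych-Georges and Nadakuditi, 2012, Section 3.1). If $\alpha a^4\le1$, then $\|A\|\to t_+$ in probability. If $\alpha a^4>1$, then in probability

$$a^2\|A\|^2\to(1+a^2)(1+\alpha a^2),\qquad (l_1^\top S)^2/n\to\rho_1,\qquad (r_1^\top u)^2\to\rho_2,$$

with $\rho_1,\rho_2$ evaluated at $c=0$.

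**(F5) The Stieltjes transform** (Bai and Silverstein, 2010). The function $\psi(y)=\int(y-t^2)^{-1}d\mu_2(t)$ decreases strictly on $[t_+^2,\infty)$, from $\psi(t_+^2)=1/t_+$. It is the smaller root $x\in(0,1)$ of

$$\Theta(x):=\frac1x+\frac\alpha{1-x}=y.$$

The function $\Theta$ is strictly convex, with its minimum at $1/t_+$.

We also use $v(G)=\min_y(1,-y)G(1,-y)^\top$. This shows that $v$ is homogeneous and monotone in the matrix order. It is bounded away from zero on profiles.

**Lemma 5 (The constraints have slack).** *We have $\bar C_1:=\int C_{11}\,d\mu_1<1$ and $\bar C_2:=\int C_{22}\,d\mu_2<1/(1+c)\le\lambda$.*

*Proof.* Direct inversion gives $\bar C_2=(p/a^2)\,\psi(pq/a^2)$. Put $x_0=a^2/(p(1+c))$. Since $1-x_0\ge1/p$, we have $\Theta(x_0)\le pq/a^2$, strictly if $c>0$. If $c=0$, then (2) gives $x_0>1/t_+$. In both cases $x_0$ exceeds the smaller root, so $\bar C_2<1/(1+c)$.

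Next, $pC_{11}-1=qC_{22}-1$, and both sides vanish at $t=0$. Hence $\alpha(p\bar C_1-1)=q\bar C_2-1<\alpha a^2$, which gives $\bar C_1<1$. ∎

## B Proof of Lemma 1

### B.1 The posterior score is almost linear

Write $x=\sqrt d\,u$, $P=P(A)$, $\bar P=C[A]^{-1}$ and $f=(0,\sqrt cX)$. Up to a constant, the posterior log density of $\zeta$ is $-\|\zeta\|^2/2+\Phi$, where $\Phi=aS^\top Ax+\sqrt c\,X^\top x$. Differentiating through the normalizations gives

$$\nabla_\sigma\Phi=\frac{\sqrt n}{\|\sigma\|}\Big(aAx-\frac{aS^\top Ax}{n}S\Big),\qquad \nabla_\xi\Phi=\frac{\sqrt d}{\|\xi\|}\Big(aA^\top S+\sqrt cX-\frac\Phi dx\Big).$$

By (1), $aS^\top Ax/n=a^2+O_*(n^{-1/2})$ and $\Phi/d=\alpha a^2+c+O_*(n^{-1/2})$. Both prefactors are $1+O_*(n^{-1/2})$. The quantities $\sigma-S$, $\xi-x$ and $\|A\|$ are $O_*(1)$. The posterior score is therefore

$$-\zeta+\nabla\Phi=-P\zeta+f+O_*(1).\tag{6}$$

### B.2 With calibration

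By (F4), the limit of $a^2\|A\|^2$ is at most $p(q-c)$. Gaussian concentration makes $\{\|A\|>K_0\}$ rare, so this event contributes $o(1)$ to (3).

On its complement, $P$ is uniformly positive definite. Put $m^\circ=P^{-1}f$, so that $z-m=\zeta-m^\circ$. By (6) and (F1), on this event $\zeta$ can be coupled with $N(m^\circ,P^{-1})$ at expected squared distance $O(1)$.

The vector in (3) equals $(\bar P-P)(\zeta-m^\circ)+O_*(1)$. The operator norm of $\bar P-P$ is bounded on the event considered. The coupling therefore bounds the mean square of this vector by $K+K\,\mathbb E\|\bar P-P\|_F^2$. This is $O(1)$ by (F3).

### B.3 Without calibration

Here $z=\zeta$, $f=0$ and the posterior is even. So $\pi$ is twice the posterior density on the half-space $\{m^\top z>0\}$. By (6), the vector in (3) is

$$-Pm-(P-\bar P)(\tilde z-m)+O_*(1).$$

Since $at_1\to\sqrt{pq}$ and $\alpha p\rho_1=q\rho_2$, we have $Pm=o_P(\sqrt n)$.

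The identity

$$t_1=\frac{l_1^\top Vr_1+a(l_1^\top S)(r_1^\top u)}{\sqrt d}$$

and the inequality $\lim t_1>t_+$ show that the two overlaps have the same sign with probability tending to one. Then (F4) gives $U_1^\top(\tilde z-m)=o_P(\sqrt n)$.

The matrix $P-\bar P$ preserves the range of $U_1$. Its norm is $O_*(1)$ there, and it is $a(t_2-t_+)_+=o_P(1)$ on the orthogonal complement. So the whole vector is $o_P(\sqrt n)$. It is also $O_*(\sqrt n)$, and its mean square is therefore $o(n)$.

This proves (3) in both cases. The coupling follows from (3) and (F1). ∎

## C Proof of Theorem 2

We use the uniform prior until Section C.4. The coupling of Lemma 1 is taken conditionally independent of the editor's remaining randomness, given $D$.

### C.1 Every editor induces a profile

Take an editor with $b=o(d)$ and put $B=Y/\sqrt d$. Then $\mathbb E\|A-B\|_F^2=o(n)$. In this subsection $l_i,r_i,U_i$ refer to $B$. Define

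$$G_i=\mathbb E[U_i^\top zz^\top U_i],\qquad i\le k.$$

If $n>d$, also let $\bar g$ be the average of $\mathbb E(l_i^\top\sigma)^2$ over $k<i\le n$.

**These moments bound the leakage.** The radii are independent of $(S,u,\mathcal Y)$, so $I(S;\mathcal Y\mid u)=h(\sigma)-h(\sigma\mid\xi,\mathcal Y)$, where $h$ is differential entropy. The singular bases and $\eta$ are functions of $(\xi,\mathcal Y)$. The number $v(G_i)$ is the error of the best linear prediction of $l_i^\top\sigma$ from $r_i^\top\eta$. Subadditivity and the Gaussian maximum-entropy bound give

$$I(S;\mathcal Y\mid u)\ge-\frac12\sum_{i\le k}\log v(G_i)-\frac{n-k}2\log\bar g,\tag{7}$$

where the last term is absent if $n\le d$.

**These moments dominate $C$.** Replacing $z$ by $\tilde z$ leaves $G_i$ unchanged. The $U_i$ have orthogonal ranges. By Cauchy–Schwarz, replacing $\tilde z$ by $\hat z$ therefore changes the $G_i$ by matrices whose norms sum to $O(\sqrt{n\omega})=o(n)$. Moreover,

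$$\mathbb E[U_i^\top\hat z\hat z^\top U_i]=\mathbb E\big[U_i^\top(mm^\top+C[A])U_i\big]\succeq\mathbb E\big[U_i^\top C[A]U_i\big].$$

Clipping is the Frobenius projection onto a convex set, and $P(\bar B)$ is uniformly positive definite. So $B\mapsto C[B]$ is Lipschitz in Frobenius norm, and

$$\sum_i\mathbb E\big\|U_i^\top(C[A]-C[B])U_i\big\|\le K\sqrt n\,\mathbb E\|A-B\|_F=o(n).$$

Finally, $U_i^\top C[B]U_i=C(t_i(B)\wedge t_+)$.

Split the support of the continuous part of $\mu_1$, from the top down, into intervals $T_1,\dots,T_k$ of equal mass. Each has $\mu_1$-mass $(1+o(1))/n$ and $\mu_2$-mass $(1+o(1))/d$. The Marchenko–Pastur law and Mirsky's inequality give

$$\sum_i\mathbb E\sup_{t\in T_i}\big|t_i(B)\wedge t_+-t\big|=o(n).$$

Hence there are $\epsilon_i\ge0$ with $\sum_i\epsilon_i=o(n)$ such that $G_i+\epsilon_iI\succeq C(t)$ on $T_i$.

Set $G=G_i+\epsilon_iI$ on $T_i$, and $G=C$ elsewhere, with one change at zero. If $n>d$, the same argument gives $\bar g\ge C_{11}(0)-o(1)$, and we set $G_{11}(0)=\max\{\bar g,C_{11}(0)\}$. If $d>n$, we define $G_{22}(0)$ likewise from the remaining $r_i$.

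**The profile is nearly feasible.** Since $\mathbb E\|\sigma\|^2=n$ and $\mathbb E\|\eta\|^2=\lambda d+o(d)$, the profile $G$ meets both constraints in (4) up to $o(1)$. Also $\int|\log v(G)|\,d\mu_1=O(1)$, so (7) gives $I(S;\mathcal Y\mid u)/n\ge J(G)-o(1)$.

By Lemma 5, $(1-\epsilon)G+\epsilon C$ is feasible for some $\epsilon=o(1)$. Its objective is at most $J(G)-\frac12\log(1-\epsilon)$. Therefore $\liminf\mathcal L_d^*(b)\ge\Lambda$.

### C.2 The reflections produce the target law

Let $G$ be a Lipschitz profile with $\int G_{22}\,d\mu_2<\lambda$, and with either $\int G_{11}\,d\mu_1<1$ or $G_{11}\equiv1$. Write $\Delta=\Gamma-C[A]$ and $R=\operatorname{diag}(R_1,R_2)$. The editor acts on the event

$$\mathcal A=\big\{e_1,e_2\ge0,\quad \operatorname{tr}\Delta_{11},\operatorname{tr}\Delta_{22}\ge\epsilon_0n,\quad 16\|H\|^2\le b_0n\big\}.$$

For a small constant $\epsilon_0>0$, its complement is rare by (F3) and Lemma 5. Off $\mathcal A$, set $R=I$ and $\Gamma=I$.

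The event $\mathcal A$ and the numbers $e_j$ depend only on the singular values, which $H$ and $Y$ share. The eigenvalues of $\Gamma$ are bounded above and away from zero. The budget holds on every fit, because on $\mathcal A$

$$\|Y-H\|_F\le\|(R_1-I)HR_2\|_F+\|H(R_2-I)\|_F\le4\|H\|.$$

**The estimate lands on the decoy.** We claim that

$$\mathbb E\big[\mathbf 1_{\mathcal A}\|Rm-g\|^2\big]=O(\omega).\tag{8}$$

We have $\|\sigma\|=\sqrt n+O_*(1)$. Lemma 1 and (F2) then show that $(\|m_1\|^2+\operatorname{tr}C[A]_{11})^{1/2}-\sqrt n$ has mean square $O(\omega)$.

On $\mathcal A$ we have $n-\operatorname{tr}C[A]_{11}=\operatorname{tr}\Delta_{11}\ge\epsilon_0n$. So $\|m_1\|-(\operatorname{tr}\Delta_{11})^{1/2}$ also has mean square $O(\omega)$ there. By (F2), the same holds for $\big|\|m_1\|-\|g_1\|\big|=\|R_1m_1-g_1\|$.

The second block is treated identically, using $\|\eta\|=\sqrt{\lambda d}+O_*(1)$. With disclosed calibration, the projection adds an error of at most $2|w^\top m_2|+2|w^\top g_2|$, where $w=X/\|X\|$. Both $X^\top\xi$ and $\tau\|X\|^2$ equal $\sqrt c\,d+O_*(\sqrt d)$, so $w^\top\eta=O_*(1)$. Lemma 1 then bounds the mean square of $w^\top m_2$, and $w^\top g_2$ has bounded variance. This proves (8).

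**The error keeps its covariance.** Condition on $(D,g)$ within $\mathcal A$. The divergence of the law of $R\tilde z$ from $N(g,C[A])$ equals that of $\pi$ from $N(Rg,RC[A]R)$. The relative score of the latter pair is

$$\big[\nabla\log\pi(\tilde z)+\bar P(\tilde z-m)\big]+(R\bar PR-\bar P)(\tilde z-m)+R\bar P(Rm-g).$$

The first and third terms have mean square $O(\omega)$, by (3) and (8). The matrix in the second term has bounded norm and rank at most four. The coupling with $\hat z$ gives the same bound for that term.

When $c=0$, we have $m^\top Rg\ge0$ by construction, so the half-space form of (F1) applies. In both cases the expected divergence is $O(\omega)$.

Now average over $g\sim N(0,\Delta)$. The mixture of the laws $N(g,C[A])$ is $N(0,\Gamma)$. When $c=0$, also average over the sign, which leaves this Gaussian unchanged. Convexity of relative entropy gives

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Rz\mid H,X)\,\big\|\,N(0,\Gamma)\big)=O(\omega).\tag{9}$$

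The complement of $\mathcal A$ contributes $o(1)$, because (F1) bounds the divergence there by an $O_*(n)$ quantity. Since $\Gamma$ depends only on $H$, convexity also lets us drop $X$ from the conditioning.

### C.3 From the target law to the leakage

The group $O(n)\times O(d)$ acts by

$$(\sigma,\xi,H,X)\mapsto(O_1\sigma,O_2\xi,O_1HO_2^\top,O_2X).$$

The model is invariant and the editor is equivariant under this action. So the triples

$$(\zeta,\,Y,\,R_2X)\qquad\text{and}\qquad(R\zeta,\,H,\,X)$$

both have invariant laws. They lie on the same orbit, since $R$ maps one to the other. Applying an independent Haar element to both shows that they have the same law.

With disclosed calibration, $R_2X=X$, so $(z,Y,X)$ has the law of $(Rz,H,X)$. Otherwise $z=\zeta$, and $(z,Y)$ has the law of $(Rz,H)$. Let $\nu=N(0,\Gamma)$, with $\Gamma$ now computed from $Y$. Then (9) becomes

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(z\mid\mathcal Y)\,\|\,\nu\big)=O(\omega).\tag{10}$$

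Let $\phi$ be the $N(0,I_n)$ density. Given $\mathcal Y$, the vectors $\xi$ and $\eta$ determine each other. Hence

$$I(S;\mathcal Y\mid u)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\sigma\mid\eta,\mathcal Y)\,\|\,\nu(\cdot\mid\eta)\big)+\mathbb E\log\frac{\nu(\sigma\mid\eta)}{\phi(\sigma)}.\tag{11}$$

The first term is $O(\omega)$ by (10) and the chain rule.

Given $\mathcal Y$, the logarithm in the second term is a constant plus a quadratic form in $z$ of bounded operator norm. By (10) and the transport inequality, evaluating it under $\nu$ changes its expectation by $O(\sqrt{n\omega})=o(n)$. Since $\operatorname{tr}\Gamma_{11}=n$, its mean under $\nu$ is

$$-\tfrac12\log\det\big(\Gamma_{11}-\Gamma_{12}\Gamma_{22}^{-1}\Gamma_{21}\big).$$

This is zero off $\mathcal A$. On $\mathcal A$ it is at most $-\frac12\sum_{i\le n}\log v(G(t_i\wedge t_+))$, with $t_i=0$ for $i>k$, because $e_1,e_2\ge0$. Therefore

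$$I(S;\mathcal Y\mid u)\le nJ(G)+o(n).\tag{12}$$

If $G_{11}\equiv1$ and $G_{12}\equiv0$, then $e_1=0$ and $\nu(\cdot\mid\eta)=\phi$. The second term of (11) vanishes, and

$$I(S;\mathcal Y\mid u)=O(\omega).\tag{13}$$

### C.4 From the uniform prior to the minimax value

Let $Q_u$ be the law of $\mathcal Y$ given $u$ when $S$ is uniform. By equivariance, $\mathrm{KL}(\mathrm{law}(\mathcal Y\mid S,u)\,\|\,Q_u)$ is the same for every $(S,u)$. It therefore equals the mutual information under the uniform prior. Under any other prior, $I(S;\mathcal Y\mid u)$ is at most the average of this divergence. So (12) and (13) hold uniformly over priors.

It remains to approximate an arbitrary feasible $G$. Choose Lipschitz positive semidefinite functions $\Delta_j$ converging to $G-C$ almost everywhere and in $L^1(\mu_1+\mu_2)$. By Lemma 5, the profiles $G^{(j)}=C+(1-\epsilon_j)\Delta_j$ meet both constraints strictly for large $j$, if $\epsilon_j\to0$ slowly enough.

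Since $\log v$ is bounded below on profiles, Fatou's lemma gives $\limsup_jJ(G^{(j)})\le J(G)$. With (12), this proves $\limsup\mathcal L_d^*(b_0)\le\Lambda$, using only editors of the stated form. ∎

## D Proof of Theorem 3

For $h>0$, inverting both sides and using $p-1=a^2$ gives

$$\begin{pmatrix}1&0\\0&h\end{pmatrix}\succeq C(t)\iff\begin{pmatrix}a^2&-at\\-at&q-1/h\end{pmatrix}\succeq0\iff\frac1h\le q-t^2.\tag{14}$$

We show that the following statements are equivalent.

- (a) $\Lambda=0$.
- (b) Along some sequence of profiles, $\int_{t>0}(|G_{11}-1|+|G_{12}|)\,d\mu_1\to0$ and $\limsup\int G_{22}\,d\mu_2\le\lambda$.
- (c) $q\ge t_+^2$ and $\psi(q)\le\lambda$.

**From (a) to (b).** For a feasible profile, with $v=v(G)$,

$$2J(G)=\int(v-1-\log v)\,d\mu_1+\Big(1-\int G_{11}\,d\mu_1\Big)+\int\frac{G_{12}^2}{G_{22}}\,d\mu_1.$$

All three terms are nonnegative, so each tends to zero along a minimizing sequence. Thus $v\to1$ in measure and $\int v\,d\mu_1\to1$. It follows that $v$, and hence $G_{11}$, tends to one in $L^1$. Cauchy–Schwarz and the constraint on $G_{22}$ give $\int_{t>0}|G_{12}|\,d\mu_1\to0$.

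**From (b) to (c).** Pass to a subsequence along which $G_{11}\to1$ and $G_{12}\to0$ for almost every $t>0$. Put $h(t)=\liminf G_{22}(t)$. Fatou's lemma gives $\int h\,d\mu_2\le\lambda$.

For almost every $t>0$, the value $h(t)$ is finite and $\operatorname{diag}(1,h(t))\succeq C(t)$. By (14), $t^2<q$ and $h(t)\ge1/(q-t^2)$. At zero we have $h(0)\ge C_{22}(0)=1/q$. Since $t_+$ lies in the support of $\mu_2$, statement (c) follows.

**From (c) to (a).** By (14), the function (5) is a feasible profile, and it has $J=0$. If $q=t_+^2$, redefine it as $C$ at the single point $t_+$.

**The closed form.** If $\lambda\ge1/t_+$, then (F5) reduces (c) to $q\ge t_+^2$. This reads $c+\alpha a^2\ge\alpha+2\sqrt\alpha$.

Otherwise the calibration is disclosed and $c>\sqrt\alpha$. Then (c) becomes $q\ge\Theta(\lambda)=1+c+\alpha(1+c)/c$, which reads $a^2\ge1+1/c$. The two conditions agree at $c=\sqrt\alpha$. This proves the formula for $T$.

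If $a^2>T$, then $q>t_+^2$ and $\psi(q)<\lambda$. The profile (5) then meets the hypotheses of Section C.2. For $c>0$, (13) and Section C.4 give the uniform $O(1)$ bound. ∎

## E Proof of Proposition 4

Suppose that $I:=I(S;\mathcal Y\mid u)=o(n)$ along a subsequence. Let a symmetric matrix $M$ and a vector $y$ depend on $(\mathcal Y,\xi)$ and independent randomness, with $\|M\|\le K$ and $\mathbb E\|y\|^2=O(n)$.

For fixed $M,y$, independent signs $S'$ and small $s>0$, the Hanson–Wright and Hoeffding bounds (Rudelson and Vershynin, 2013) give

$$\log\mathbb E\exp\big\{s(S'^\top MS'-\operatorname{tr}M+y^\top S')\big\}\le Ks^2(n+\|y\|^2).$$

The variational formula for relative entropy then bounds the corresponding expectation for $S$ by $I/s+Ksn$. Letting $s\to0$ slowly,

$$\mathbb E\big[S^\top MS-\operatorname{tr}M+y^\top S\big]\le o(n).\tag{15}$$

### E.1 Equivariant editors

Let $O$ be an independent Haar rotation of $\mathbb R^n$. By equivariance, $(OS,OY,\eta)$ has the law that $(S,Y,\eta)$ has under the spherical prior. Compute the singular vectors of $OY$ and rotate the left ones back by $O^\top$.

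The second moments of $(l_i^\top S,r_i^\top\eta)$ are then the matrices $G_i$ of Section C.1. Replacing $\sigma$ by $S$ causes errors whose norms sum to $O(\sqrt n)$. Apply (15) with

$$M=\sum_{i\le k}\operatorname{sign}\big((G_i)_{11}-1\big)\,l_il_i^\top,\qquad y=\sum_{i\le k}\operatorname{sign}\big((G_i)_{12}\big)\,(r_i^\top\eta)\,l_i.$$

This gives $\sum_i\big(|(G_i)_{11}-1|+|(G_i)_{12}|\big)=o(n)$. The profiles built in Section C.1 therefore satisfy statement (b) of Appendix D. Hence $a^2\ge T$, which proves (i).

### E.2 Arbitrary editors near the detection threshold

We combine a second-moment bound, as in Perry et al. (2018), with a weak side channel, as in El Alaoui and Montanari (2022).

**The posterior mean is small.** Let $W_\gamma=\sqrt\gamma S+N(0,I_n)$, with independent noise. Let $m_\gamma$ and $\Sigma_\gamma$ be the mean and covariance of $S$ given $(H,W_\gamma)$. Let $F(\gamma)\ge0$ be the relative entropy of the law of $(H,W_\gamma)$ from pure noise. The I-MMSE identities (Guo et al., 2005; Payaró and Palomar, 2009) give

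$$F'(\gamma)=\tfrac12\mathbb E\|m_\gamma\|^2,\qquad F''(\gamma)=\tfrac12\mathbb E\|\Sigma_\gamma\|_F^2.$$

Let $(S',u')$ be an independent copy of $(S,u)$. Bounding relative entropy by the logarithm of the second moment of the likelihood ratio,

$$F(\gamma)\le\log\mathbb E\exp\big\{(a^2u^\top u'+\gamma)\,S^\top S'\big\}.$$

We have $\mathbb Ee^{su^\top u'}\le e^{s^2/(2d)}$ and $\mathbb P(S^\top S'=nr)\le e^{-n(r^2/2+r^4/12)}$. With $\alpha a^4\le1+\beta$ and $\gamma_0=\beta^{3/2}$, these yield

$$F(\gamma_0)\le\log(n+1)+n\max_r\Big(\frac{\beta r^2}2+\gamma_0r-\frac{r^4}{12}\Big)\le3\beta^2n+\log(n+1).$$

Also $0\le F'\le n/2$. Averaging $F'$ and $F''$ over $[0,\gamma_0]$ and applying Markov's inequality gives a value of $\gamma$ with

$$\mathbb E\|m_\gamma\|^2\le18\sqrt\beta\,n+o(n),\qquad \mathbb E\|\Sigma_\gamma\|_F^2\le3n/\gamma_0.\tag{16}$$

**A quadratic probe survives the edit.** Take $\beta\le1$. Choose $K_1$, depending only on $\alpha$, so that $\{\|A\|>K_1\}$ is rare. Let $M(B)=\tilde B\tilde B^\top$, where $\tilde B$ is $B$ with singular values clipped at $K_1$. Then $0\preceq M(B)\preceq K_1^2I$, and $M$ is $2K_1$-Lipschitz in Frobenius norm. Direct calculation from (1) gives

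$$\mathbb E\big[S^\top M(A)S-\operatorname{tr}M(A)\big]=\alpha a^2n+o(n).$$

Put $B=Y/\sqrt d$ and $E=M(A)-M(B)$. Then $\|E\|\le K_1^2$ and $\mathbb E\|E\|_F^2=o(n)$. Given $(H,W_\gamma)$, the output $Y$ is independent of $S$. By (16) and Cauchy–Schwarz,

$$\mathbb E\big[S^\top ES-\operatorname{tr}E\big]=\mathbb E\big[m_\gamma^\top Em_\gamma+\operatorname{tr}\big(E(\Sigma_\gamma-I)\big)\big]\le18K_1^2\sqrt\beta\,n+o(n).$$

Subtracting, and using $\alpha a^2>\sqrt\alpha$,

$$\mathbb E\big[S^\top M(B)S-\operatorname{tr}M(B)\big]\ge\big(\sqrt\alpha-18K_1^2\sqrt\beta\big)n-o(n).$$

For sufficiently small $\beta=\beta(\alpha)$ this contradicts (15), which proves (ii). ∎
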